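\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,cite}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\nH}{\|\mat H\|}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Multicast Channel with $K$ Cooperating Receivers: A Closed-Form Rate, and Constant-Gap Gaussian Capacity for Comparable Links with Random Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends one message to $K$ receivers that cooperate in full duplex. Exposito, Yang, and Gresset proposed an interactive lower bound (3FC) for $K=3$ and left the general case open. We give a closed-form achievable rate for every $K$ and every discrete memoryless channel. One term of the 3FC bound needs a correction, because the bound as stated can exceed the capacity. Our rate contains the corrected bound. On explicit three-receiver channels, it exceeds both the stated bound and noisy network coding with partial decode-forward by an arbitrarily large factor.

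For the single-antenna Gaussian channel with globally known, nonzero gains, we add a scheme in which analog forwarding serves a rotating leader. It determines the capacity to within $\min\{30+4\log\mu,\,5+\log(\mu\nu)\}$ bits. Here $\mu$ is a normalized spectral norm of the cooperation matrix, and $\nu$ is the ratio of the largest to the smallest main-channel SNR. If the cooperation links have SNRs within a fixed ratio and independent uniform phases, then $\mu$ is bounded with high probability, and the gap does not depend on $K$. In the symmetric case with such phases and fixed SNRs, the capacity is $\log K+O(1)$. Noisy network coding, distributed decode-forward, and their combination then achieve at most $\log\log K+O(1)$.
\end{abstract}

\section{Introduction}

When many nearby users request the same content, the user with the worst channel limits the rate of the whole group. Device-to-device links allow the users to pool their observations. Ideally, $K$ users would then behave like one receiver with $K$ antennas. The obstacle is that the cooperation links share one medium, which must carry both the observations and the decoded message.

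We study this problem on the multicast channel (MC) with full-duplex, non-orthogonal receiver cooperation of Exposito, Yang, and Gresset~\cite{EYG}. Their three-receiver fully interactive scheme (3FC) lets each receiver use compress-forward (CF) before it decodes and decode-forward (DF) afterwards. Its rate, \cite[Prop.~1]{EYG}, is a minimum of thirteen terms. They leave open a formula for $K$ receivers, as well as a comparison with the more recent bounds for relay networks.

CF and DF originate in~\cite{CEG}. Cooperation between two receivers is studied in~\cite{LLE,DS} and recently in~\cite{LSW}. For larger networks, the main tools are multi-level DF~\cite{XK,KGG}, noisy network coding (NNC)~\cite{NNC}, distributed decode-forward (DDF)~\cite{DDF}, and NNC with partial DF (NNC-PDF)~\cite{LC}, which contains NNC and DDF. In~\cite{WX,HK}, each relay chooses between CF and DF. Mixed NNC and its layered version~\cite{BP} let a relay do both in a unicast network. Their DF relays use forward decoding, which that paper identifies as a source of rate loss.

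For Gaussian networks with $N$ nodes, NNC and DDF come within $0.63N$ and $0.5N$ bits per real dimension of the cutset bound. Smaller gaps are known for special topologies, such as a logarithmic gap for two-hop networks~\cite{LK} and a constant gap for the symmetric diamond network~\cite{ND}. In those networks the relays do not hear each other. Scaling laws for cooperative multicast with fading are given in~\cite{KEW}.

This paper makes three contributions.
\begin{enumerate}
\item We give a closed-form rate for any $K$ (Prop.~\ref{prop:KFC}), in which every decoder enjoys the full benefit of NNC. We show that the 3FC bound is not valid as stated, and that our rate contains a corrected version. Already for $K=3$, our rate can exceed the stated 3FC bound and NNC-PDF by an unbounded factor (Cor.~\ref{cor:three} and Prop.~\ref{prop:examples}).
\item For the Gaussian MC, we propose a rotating-leader scheme (Prop.~\ref{prop:RL}). We use it to approximate the capacity with a gap that depends only on a normalized norm $\mu$ of the cooperation matrix (Prop.~\ref{prop:gap}). The gap is independent of $K$ when $\mu$ is bounded, which holds with high probability for links of comparable strength with independent uniform phases. It does not hold for aligned phases.
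\item In the symmetric Gaussian case with fixed SNRs and bounded $\mu$, the capacity is $\log K+O(1)$. We prove that NNC, DDF, and NNC-PDF achieve at most $\log\log K+O(1)$, whatever their auxiliary variables (Prop.~\ref{prop:sep}).
\end{enumerate}

Several ingredients are borrowed. The first scheme nests NNC inside multi-level DF, in the spirit of~\cite{WX}, with relays that play both roles as in~\cite{BP,EYG}. The second scheme uses coherent amplify-forward, whose advantage over quantization in large networks is known from~\cite{GV,ND}. The architecture of~\cite{QIM} applies it to cooperative reception at one final receiver, with time division between the main and local links. What we add is a way to serve all receivers in full duplex, although every amplified signal returns to every amplifier.

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:schemes} presents the schemes and their special cases. Sec.~\ref{sec:num} compares the bounds in the Gaussian case, and Sec.~\ref{sec:sum} concludes. The longer proofs are in the appendices.

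We write $[i:j]=\{i,\dots,j\}$, $X_{\cT}=(X_l)_{l\in\cT}$, and $X_{1:K}=X_{[1:K]}$. Logarithms are to base 2 except for $\ln$, and $\CC(x)=\log(1+x)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The row vector $\mat e_k$ is the $k$th unit vector, and $\langle f\rangle$ is the mean of $f$ over the unit circle.

\section{System Model}\label{sec:model}

The channel is memoryless, with law $p(y_{1:K}|x,x_{1:K})$ known at all nodes, and $K\ge2$. The transmitter maps a uniform message $M\in[1:2^{nR}]$ to $X^n$. At time $i$, receiver $k$ sends a function $X_{ki}$ of $Y_k^{i-1}$. A rate is achievable if all receivers can recover $M$ with vanishing error probability. The capacity $C$ is the supremum of the achievable rates.

In the Gaussian MC,
\begin{equation}\label{eq:gauss}
Y_k=h_kX+\sum_{l\ne k}H_{kl}X_l+Z_k,\qquad k\in[1:K].
\end{equation}
The noises are independent $\mathcal{CN}(0,1)$, and every node has average power at most 1. Let $\mat h=(h_k)$ be the column of main gains and $\mat H=(H_{kl})$ the cooperation matrix. As in~\cite{EYG}, self-interference is removed, so $H_{kk}=0$. We assume that all other gains are nonzero. Put $S_k=|h_k|^2$, order the receivers so that $S_1\ge\dots\ge S_K$, and define
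\begin{equation}
\Sigma=\sum_kS_k,\qquad \nu=\frac{S_1}{S_K},\qquad c=\min_{k\ne l}|H_{kl}|^2,\qquad \mu=\frac{\nH^2}{(K-1)c}.
\end{equation}
Every row of $\mat H$ has squared norm at least $(K-1)c$, so $\mu\ge1$. We call the channel \emph{symmetric} if $S_k=S$ and $|H_{kl}|^2=c$ for all $k\neq l$. The phases remain arbitrary.

Suppose that $c\le|H_{kl}|^2\le\kappa c$ and that the phases of the $H_{kl}$ are independent and uniform. Then $\mu$ is at most a universal constant times $\kappa$, with probability tending to one as $K\to\infty$~\cite[Th.~4.4.5]{Ver}. If $\kappa=1$, then $\mu\to4$ in probability~\cite[Ch.~5]{BS}. At the other extreme, equal coefficients $H_{kl}$ give $\mu=K-1$.

\section{Proposed Schemes}\label{sec:schemes}

\subsection{Presentation of the $K$-receiver interactive scheme}

Give each receiver $k$ a level $\ell(k)\in[1:L]$, with ties allowed. Receivers at lower levels decode earlier. The transmitter superposes layers $U_1,\dots,U_L$, where $U_1=X$ and $U_j$ carries the message already decoded at the levels below $j$. A further variable $U_{L+1}$ is known to all nodes and provides time sharing. Write
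\[
V_j=(U_j,\dots,U_{L+1}),\qquad W_k=V_{\ell(k)+1}.
\]
Thus $W_k$ collects the layers known to receiver $k$. On top of $W_k$, receiver $k$ sends a description $\tY_k$ of its observation. The joint distribution is
\begin{equation}\label{eq:dist}
p(v_1)\prod_kp(x_k|w_k)\;p(y_{1:K}|x,x_{1:K})\prod_kp(\tilde y_k|y_k,x_k,w_k).
\end{equation}

Receiver $k$ chooses a set $\cD\subseteq[1:K]\setminus\{k\}$ of helpers and treats the other descriptions as noise. Let $\cD^-=\{l\in\cD:\ell(l)<\ell(k)\}$. For $\cD^-\subseteq\cT\subseteq\cD$, define
\begin{align}
J_k(\cD,\cT)={}&I(V_1,X_{\cT};Y_k,\tY_{\cD\setminus\cT}\,|\,W_k,X_k,X_{\cD\setminus\cT})\nonumber\\
&-I(Y_{\cT};\tY_{\cT}\,|\,V_1,X_k,X_{\cD},Y_k,\tY_{\cD\setminus\cT}).\label{eq:J}
\end{align}

\begin{proposition}[$K$-receiver fully interactive scheme]\label{prop:KFC}
For every MC with finite alphabets,
\begin{equation}\label{eq:KFC}
C\ge R_{K\mathrm{FC}}\triangleq\sup\ \min_k\ \max_{\cD}\ \min_{\cD^-\subseteq\cT\subseteq\cD}J_k(\cD,\cT),
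\end{equation}
where the supremum is over the level assignments and the distributions~\eqref{eq:dist} on finite alphabets.
\end{proposition}
\begin{IEEEproof}
See Appx.~\ref{app:KFC}.
\end{IEEEproof}

The proof runs NNC as an inner code and DF as an outer code, so no Fourier--Motzkin elimination is needed. The price is a longer decoding delay than in~\cite{EYG}.

\subsection{Special cases}

With $L=1$, \eqref{eq:KFC} contains NNC. With distinct levels, $\cD=\emptyset$, and each $X_k$ included in the layer $U_{\ell(k)+1}$, it contains multi-level DF. For $K=3$ we use the notation of~\cite{EYG}. Let $\mathscr R_{i|j}=I(Y_i;\tY_i|U,X,X_{1:3},Y_j)$, and let $\mathscr R_{i|j\tilde m}$ be the same quantity with $\tY_m$ added to the conditioning.

\begin{corollary}[Three receivers]\label{cor:three}
For any ordering $(l,k,q)$ of the receivers and any distribution
\[
p(u)p(x_l|u)p(x|x_l)p(x_k|u)p(x_q)p(\tilde y_k|x_k,y_k)p(\tilde y_q|x_q,y_q),
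\]
the rate $R_{K\mathrm{FC}}$ is at least the minimum of
\begin{align*}
&I(X;Y_l,\tY_k,\tY_q|U,X_{1:3}),\\
&I(X,X_k;Y_l,\tY_q|U,X_l,X_q)-\mathscr R_{k|l\tilde q},\\
&I(X,X_q;Y_l,\tY_k|U,X_l,X_k)-\mathscr R_{q|l\tilde k},\\
&I(X,X_k,X_q;Y_l|U,X_l)-\mathscr R_{k|l}-\mathscr R_{q|l\tilde k},\\
&I(X,X_l;Y_k,\tY_q|U,X_k,X_q),\\
&I(X,X_l,X_q;Y_k|U,X_k)-\mathscr R_{q|k},\\
&\max\{I(U,X,X_l;Y_q|X_q),\ I(X,X_l,X_k;Y_q|X_q)-\mathscr R_{k|q}\}.
\end{align*}
In particular, $R_{K\mathrm{FC}}$ is at least the 3FC bound with its first term, $I(X,X_l,X_k;Y_q|X_q)$, replaced by the last line above.
\end{corollary}
\begin{IEEEproof}
Give $l,k,q$ the levels $1,2,3$, and take $U_2=X_l$, $U_3=U$, and $U_4$ constant. Use $\cD=\{k,q\}$ at receiver $l$, $\cD=\{q\}$ at receiver $k$, and $\cD=\emptyset$ or $\{k\}$ at receiver $q$. This gives the seven lines. By the chain rule and the independence of $X_q$, the first six lines are at least the 12th, 4th, 5th, 10th, 13th, and 8th terms of~\cite[Prop.~1]{EYG}, respectively.
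\end{IEEEproof}

The first term does have to be changed. In~\cite[Appx.~A]{EYG}, the last decoder searches over the compression index of receiver $k$, but the error analysis does not charge for this search. Part (a) below shows that no other proof can avoid a loss. We write $R_{\mathrm{3FC}}$ for the uncorrected expression of~\cite[Prop.~1]{EYG}, and $R_{\mathrm{NP}}$ for the NNC-PDF bound, which is recalled in Appx.~\ref{app:examples}.

\begin{proposition}[Two three-receiver examples]\label{prop:examples}
Let $\lambda\ge4$ be an even integer.
\begin{enumerate}
\item[(a)] There is an MC with finite alphabets for which
\[
\lambda/2\le R_{K\mathrm{FC}}\le C\le\lambda/2+1<\lambda\le R_{\mathrm{3FC}}.
\]
\item[(b)] There is an MC with finite alphabets for which
\[
\lambda\le R_{K\mathrm{FC}}\le C\le\lambda+2,\qquad R_{\mathrm{3FC}}\le3,\qquad R_{\mathrm{NP}}\le5.
\]
\end{enumerate}
\end{proposition}
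\begin{IEEEproof}
See Appx.~\ref{app:examples}.
\end{IEEEproof}

\subsection{The rotating-leader scheme for the Gaussian channel}

In a large Gaussian network, separate descriptions of $K$ observations are too expensive. Instead, one receiver acts as \emph{leader}. The receivers forward filtered copies of their observations, which add up coherently at the leader. The leader decodes and broadcasts the message. Every receiver subtracts this broadcast before it forwards anything. If each receiver leads for a fraction $1/K$ of the time, the leader can use a power of order $K$.

A \emph{filter} is a diagonal matrix $\mat G(\zeta)=\operatorname{diag}(G_l(\zeta))$ of rational functions with no poles in $|\zeta|\le1$, such that $\mat G(0)=0$ and $\|\mat H\mat G(\zeta)\|<1$ for $|\zeta|\le1$. The variable $\zeta$ stands for a delay of one block. Let $\mat F_l(\zeta)$ be the $l$th row of the closed-loop response $\mat F=(\mat I-\mat H\mat G)^{-1}$.

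A \emph{mode} consists of a leader $k$, a filter $\mat G$, a transmitter power $p$, and a leader power $q$. For a given mode, put
\[
\Phi_l=\|\mat F_l\|^2+p|\mat F_l\mat h|^2,\qquad A_l=2^{\langle\log\Phi_l\rangle},\qquad B_l=2^{\langle\log\|\mat F_l\|^2\rangle}.
\]
The rate of the mode and its power at receiver $l$ are
\begin{equation}\label{eq:mode}
\mathsf R=\min_{l\in[1:K]}\log\frac{A_l+q|H_{lk}|^2}{B_l},\qquad \mathsf P_l=\langle|G_l|^2\Phi_l\rangle+q\,1_{\{l=k\}}.
\end{equation}

\begin{proposition}[Rotating-leader scheme]\label{prop:RL}
For the Gaussian MC, $C\ge\E[\mathsf R]$ for every distribution on finitely many modes with $\E[p]\le1$ and $\E[\mathsf P_l]\le1$ for all $l$.
\end{proposition}
\begin{IEEEproof}
See Appx.~\ref{app:RL}.
\end{IEEEproof}

The better of this scheme and plain DF approximates the capacity. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\min\Big\{\Sigma,\ \min_{m\in[1:K]}\big(\sqrt{S_{K-m+1}}+\nH\sqrt{K/m}\big)^2\Big\}.
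\end{equation}
The first entry is the SNR of one receiver with $K$ antennas. The second accounts for the $m$ weakest receivers having to share the beamforming gain of the cooperation links.

\begin{proposition}[Approximate capacity]\label{prop:gap}
For every $K\ge2$ and every Gaussian MC with nonzero gains,
\begin{equation}
\CC(\Gamma)-\min\{30+4\log\mu,\ 5+\log(\mu\nu)\}\ \le\ C\ \le\ \CC(\Gamma).
\end{equation}
The upper bound also applies to the cutset bound.
\end{proposition}
\begin{IEEEproof}
See Appx.~\ref{app:gap}.
\end{IEEEproof}

The first gap does not depend on the main gains. We have not optimized its constant, and it is of interest only for very large $K$. The second gap is much smaller when the main gains are comparable. For the symmetric channel with independent uniform phases, it tends to 7 bits in probability.

\section{Comparison and Numerical Results}\label{sec:num}

This section concerns the symmetric Gaussian MC. In the plots of~\cite{EYG} for $K=3$, the 3FC and NNC curves coincide in this case. We first bound the quantization-based schemes for all $K$.

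\begin{proposition}[Limits of quantization]\label{prop:sep}
Consider the symmetric Gaussian MC, and let $r_0=\CC\big((\sqrt S+(K-1)\sqrt c)^2\big)$. Evaluate the NNC, DDF, or NNC-PDF bound, or the expression~\eqref{eq:KFC}, under any distribution that meets the power constraints and makes its terms finite. The result is at most
\begin{equation}\label{eq:sep}
\CC(S)+\CC\big(2S(1+r_0)\big)+8.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appx.~\ref{app:sep}.
\end{IEEEproof}

\begin{corollary}\label{cor:scaling}
Fix $S,c>0$, and let $K\to\infty$ along symmetric channels with bounded $\mu$. Then $C=\log K+O(1)$, while the bounds in Prop.~\ref{prop:sep} are at most $\log\log K+O(1)$.
\end{corollary}
\begin{IEEEproof}
We have $\min\{KS,(K-1)c\}\le\Gamma\le KS$ and $r_0=O(\log K)$. Apply Props.~\ref{prop:gap} and~\ref{prop:sep}.
\end{IEEEproof}

Table~\ref{tab} evaluates three explicit formulas for $S=c=10$~dB and $\mu=4$. The upper bound is $\CC(KS)$. The rotating-leader rate is at least $\CC((K-1)S/68)$, by Lemmas~\ref{lem:rot} and~\ref{lem:one}. For NNC with Gaussian inputs and Gaussian quantization noises of variance $\Delta_l$, the two extreme cuts give
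\[
R\le\CC\Big(S+\sum_{l\ne d}\frac S{1+\Delta_l}\Big),\qquad R\le\CC(S+(K-1)c)-\sum_{l\ne d}\CC(1/\Delta_l)
\]
at any receiver $d$. Since $1/(1+\Delta)\le\ln(1+1/\Delta)$, these imply
\[
R\le\CC\Big(S+S\ln\Big(1+\frac{(K-1)c}{1+S}\Big)\Big).
\]

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
$K$&$10^2$&$10^3$&$10^4$&$10^6$\\\hline
Cutset bound, at most&10.0&13.3&16.7&23.3\\
Rotating leader, at least&3.9&7.2&10.5&17.1\\
Gaussian NNC, at most&5.9&6.4&6.7&7.3
\end{tabular}
\caption{Rates in bits per channel use. The rate without cooperation is 3.46.}
\label{tab}
\end{table}

\section{Summary and Discussion}\label{sec:sum}

We corrected the 3FC bound, strengthened it, and extended it to any number of receivers. In the symmetric Gaussian channel with fixed SNRs and bounded $\mu$, even the extended bound is far from the capacity when $K$ is large. Analog combining at a rotating leader closes the gap to a constant.

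Several questions remain. When the cooperation links have equal magnitudes and aligned phases, $\mu=K-1$ and our gap is of order $\log K$. We do not know whether the cutset bound can be approached within a constant in that case. The rotating-leader scheme also relies on exact knowledge of all phases and on long decoding windows. Finally, the counterexample in Prop.~\ref{prop:examples}(a) is discrete, so it does not decide whether the Gaussian rates plotted in~\cite{EYG} are achievable.

\appendices

\section{Proof of Proposition~\ref{prop:KFC}}\label{app:KFC}

Fix the levels, the distribution, and a set $\cD$ for each receiver. Suppose that every $J_k(\cD,\cT)$ with $\cD^-\subseteq\cT\subseteq\cD$ is at least $J>0$. Below, $\delta$ denotes quantities that tend to zero with the typicality parameters.

\emph{Inner code.} The inner code has $b$ blocks of length $n$. Let $N=nb$, and draw $V_1^N$ i.i.d.\ from $p(v_1)$. For $j\le L$, let $\mat U_j=(U_j^N,\Theta_j)$, where the tags $\Theta_j$ are independent and uniform on a set of size $\lceil2^{NJ}\rceil$. Let $\mat U_{L+1}$ consist of $U_{L+1}^N$ and the random codebooks defined next. Form $\mat V_j$ and $\mat W_k$ from the $\mat U_j$ as before.

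Let $R_l=I(Y_l;\tY_l|X_l,W_l)+\delta$. Generate an independent codebook for each receiver $l$, each block $i$, and each value of the sequences and tags in $\mat W_l$. It contains $2^{nR_l}$ words $x_l^n(s)$ drawn from $\prod p(x_l|w_l)$. For each $s$, it contains $2^{nR_l}$ words $\tilde y_l^n(s'|s)$ drawn from $\prod p(\tilde y_l|x_l,w_l)$.

The transmitter sends $U_1^N$. Receiver $l$ uses the codebooks selected by $\mat W_l$ and starts with $\sigma_{l,0}=1$. In block $i$ it sends $x_l^n(\sigma_{l,i-1})$. It then picks the first index $\sigma_{l,i}$ for which $\tilde y_l^n(\sigma_{l,i}|\sigma_{l,i-1})$ is jointly typical with its input, its output, and $W_l^n$. If there is none, it picks 1.

\emph{Information at receiver $k$.} We claim that
\begin{equation}\label{eq:inner}
\tfrac1NI(\mat V_1;Y_k^N|\mat W_k)\ge J-\epsilon
\end{equation}
for any $\epsilon>0$ and suitable $\delta$, $b$, and $n$.

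Say that a candidate for $\mat V_1$ \emph{passes} if there are indices $(s_{l,i})_{l\in\cD,\,i\le b}$, with $s_{l,0}=1$, such that in every block $i$ the tuple
\[
\Big(v_1^n,\ \big(x_l^n(s_{l,i-1}),\tilde y_l^n(s_{l,i}|s_{l,i-1})\big)_{l\in\cD},\ X_k^n,\ Y_k^n\Big)
\]
is typical. The words are taken from the codebooks selected by the candidate. This test depends only on the candidate, $\mat W_k$, and $Y_k^N$. The true $\mat V_1$ passes with probability tending to one, by the covering and Markov lemmas~\cite{EK}, as in~\cite{NNC}.

Now draw $\mat V_1'$ from the conditional law of $\mat V_1$ given $\mat W_k$, conditionally independently of everything else. Except with probability $2^{-NJ}$, its tag at level $\ell(k)$ differs from the true tag. In that case it selects unused codebooks at all receivers in $\cD^-$.

Condition on the true $\mat V_1$, on all channel outputs, and on the words $x_l^n(\sigma_{l,i-1})$ and $\tilde y_l^n(\cdot|\sigma_{l,i-1})$ that the receivers consulted. All other words keep their original distribution. For a fixed array of indices, let
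\[
\cT_i=\cD^-\cup\{l\in\cD:s_{l,i-1}\ne\sigma_{l,i-1}\}.
\]
The candidate sequence in block $i$ and the words of the receivers in $\cT_i$ are drawn from $p(v_1|w_k)\prod_{l\in\cT_i}p(x_l,\tilde y_l|w_l)$, independently across blocks. Put $O=(W_k,X_k,Y_k,X_{\cD\setminus\cT},\tY_{\cD\setminus\cT})$. Counting typical sequences shows that a block with $\cT_i=\cT$ is typical with probability at most $2^{-n(E_{\cT}-\delta)}$, where
\[
E_{\cT}=H(V_1|W_k)+\sum_{l\in\cT}H(X_l,\tY_l|W_l)-H(V_1,X_{\cT},\tY_{\cT}|O).
\]
The receivers in $\cD\setminus\cT$ have level at least $\ell(k)$. Hence~\eqref{eq:dist} gives
\begin{align*}
H(V_1|W_k)+\sum_{l\in\cT}H(X_l|W_l)&=H(V_1,X_{\cT}|W_k,X_k,X_{\cD\setminus\cT}),\\
\sum_{l\in\cT}H(\tY_l|Y_l,X_l,W_l)&=H(\tY_{\cT}|Y_{\cT},V_1,X_{\cT},O).
\end{align*}
It follows that $E_{\cT}-\sum_{l\in\cT}I(Y_l;\tY_l|X_l,W_l)=J_k(\cD,\cT)\ge J$.

For each $i$, at most $2^{n\sum_{l\in\cT}R_l}$ choices of $(s_{l,i-1})_l$ give $\cT_i=\cT$. Summing over all arrays, $\mat V_1'$ passes with probability at most
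\[
\beta=2^{-NJ}+2^{n\sum_lR_l}\big(2^{K-n(J-\delta)}\big)^b.
\]
Data processing for relative entropy, applied to the outcome of the test, gives
\[
I(\mat V_1;Y_k^N|\mat W_k)\ge(1-o(1))\log(1/\beta)-1.
\]
Taking $\delta$ small, then $b$ large, and then $n$ large proves~\eqref{eq:inner}.

\emph{Outer code.} Repeating the inner code creates a memoryless channel from $\mat V_1$ to the outputs $Y_k^N$, provided that each receiver $k$ knows $\mat W_k$ in advance. On this channel we use multi-level DF~\cite{XK,KGG}, with independent superposition codebooks in each outer block. In outer block $t$, layer $j\le L$ carries the message $m_{t-j+1}$ and is superposed on the layers with larger index. Layer $L+1$ is public. Messages outside the transmitted range are fixed.

Inductively, a receiver at level $\ell$ knows $m_1,\dots,m_{t-\ell}$ at the start of block $t$, so it knows $\mat W_k$. At the end of that block it decodes $m_{t-\ell+1}$, by testing layer $j$ in block $t-\ell+j$ for each $j\in[1:\ell]$. In each of these tests, the layers with larger index carry older messages, which it knows. Decoding succeeds if
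\[
NR<\sum_{j=1}^{\ell}I(\mat U_j;Y_k^N|\mat V_{j+1})=I(\mat V_1;Y_k^N|\mat W_k).
\]
Together with~\eqref{eq:inner}, this proves the proposition.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

All input components below are $\lambda$-bit strings. The noise $Z$ is a uniform $\lambda$-bit string, i.i.d.\ over time. It is used as in the modulo-sum relay channel~\cite{ARY}. The \emph{gate} $[a,a']$ equals $a$ if $a=a'$, and an erasure symbol otherwise. Given either argument, a gate has entropy at most one bit.

\subsection{Part (a)}

Let $X=(X^{(0)},X^{(1)})$, $A=X^{(0)}\oplus Z$, and $B=[X^{(1)},X_1]$. Receiver 3 has no input, and
\[
Y_1=(A,X_2),\qquad Y_2=(Z,B),\qquad Y_3=X_2.
\]

\emph{The 3FC expression.} Take $(l,k,q)=(1,2,3)$. Let $X^{(0)},X_1,X_2$ be independent and uniform, and let $X^{(1)}=X_1$ and $\tY_2=Z$. Let $U$ and $\tY_3$ be constant. The quantities defined in~\cite[Prop.~1]{EYG} take the following values.
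\begin{itemize}
\item The four compression losses vanish, since $Z$ is a function of $(X,Y_1)$.
\item The four MISO terms, $A_1$, $A_2$, $A_3$, $SIMO_{1\times2,l\tilde k}$, and $SIMO_{1\times3,l\tilde k\tilde q}$ equal $\lambda$.
\item $A_4$, $A_5$, $SISO_k$, $SIMO_{1\times2,l\tilde q}$, and $SIMO_{1\times2,k\tilde q}$ vanish.
\end{itemize}
Each of the thirteen terms then equals $\lambda$, so $R_{\mathrm{3FC}}\ge\lambda$.

\emph{Achievability.} Keep the same inputs. Let $U$ be the first half of $X_2$ and $\tY_2$ the first half of $Z$. Use levels $1,2,3$ with $U_2=X_1$ and $U_3=U$. At receiver 1 with $\cD=\{2\}$, both terms~\eqref{eq:J} equal $\lambda/2$. Receivers 2 and 3, with $\cD=\emptyset$, obtain $\lambda$ and $\lambda/2$.

\emph{Converse.} Consider a reliable code. Let $\Pi_i=(X_2^i,B^i)$ and $\Psi_i=I(M;Z^n|\Pi_i)$, so that $\Psi_0=0$. Since $X_{2i}$ is a function of $(Z^n,\Pi_{i-1})$,
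\[
\Psi_{i-1}=I(M;X_{2i}|\Pi_{i-1})+I(M;Z^n|\Pi_{i-1},X_{2i}).
\]
Also,
\[
\Psi_i\le I(M,B_i;Z^n|\Pi_{i-1},X_{2i})\le I(M;Z^n|\Pi_{i-1},X_{2i})+1,
\]
because $H(B_i|M)\le1$. Summing over $i$ and using $\Psi_n\ge0$ gives
\begin{equation}\label{eq:pot}
\sum_iI(M;X_{2i}|\Pi_{i-1})\le n.
\end{equation}
The sequence $A^n$ is independent of $M$. The input $X_{1i}$ is a function of $(A^n,\Pi_{i-1})$, so $H(B_i|A^n,\Pi_{i-1})\le1$. Fano's inequality at receiver 1 and~\eqref{eq:pot} give
\[
nR-o(n)\le H(\Pi_n|A^n)\le n+\sum_iH(X_{2i}|\Pi_{i-1})\le2n+H(X_2^n|M).
\]
Fano's inequality at receiver 3 gives $H(X_2^n|M)\le n\lambda-nR+o(n)$. Hence $R\le\lambda/2+1$.

\subsection{The NNC-PDF bound}

We recall~\cite[Th.~1]{LC} in our notation. Write $\bar U=\bar U_{1:K}$ and $\bar V=\bar V_{1:K}$ for its auxiliary variables, whose distribution is
\[
p(x,\bar v,\bar u)\prod_kp(x_k|\bar v_k)\,p(\tilde y_k|x_k,\bar u_k,\bar v_k,y_k).
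\]
The rate is the minimum, over $d\in[1:K]$ and $\cS\subseteq\cT\subseteq[1:K]\setminus\{d\}$, of
\begin{align}
N_d(\cS,\cT)={}&I(X,\bar V_{\cS};\bar U_{\cS^c},X_{\cT^c},\tY_{\cT^c},Y_d|\bar V_{\cS^c})
+I(X_{\cT},\bar U_{\cS};\tY_{\cT^c},Y_d|X,X_{\cT^c},\bar V,\bar U_{\cS^c})\nonumber\\
&-I(Y_{\cT};\tY_{\cT}|X,X_{1:K},\bar V,\bar U,\tY_{\cT^c},Y_d)
-\sum_{k\in\cS^c}\big(\pi_k+I(\bar V_k;\bar V_{\cS^c\cap[1:k-1]})\big).\label{eq:NP}
\end{align}
Complements are taken in $[1:K]$, and
\[
\pi_k=I(\bar U_k;X,X_{1:K},\bar V,\bar U_{\cS^c\cap[1:k-1]}|\bar V_k,X_k,Y_k).
\]
The theorem imposes further constraints on the distribution. We ignore them, since we need only upper bounds on $R_{\mathrm{NP}}$. Our bounds are unchanged if every term is also conditioned on a time-sharing variable. For $\cS=\emptyset$, the chain rule gives
\begin{equation}\label{eq:pi}
\pi_k\ge I(\bar U_k;X|\bar V,X_{1:K},\bar U_{1:k-1},Y_k).
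\end{equation}

\subsection{Part (b)}

Let $X=(X^{(0)},X^{(1)},X^{(2)})$, $X_2=(X_2',X_2'')$, $B_1=[X^{(1)},X_1]$, and $B_2=[X^{(2)},X_2'']$. The outputs are
\[
Y_1=(X^{(0)}\oplus Z,X_2'),\qquad Y_2=(B_1,X_3),\qquad Y_3=(Z,B_2).
\]
The cut around the transmitter gives $C\le\lambda+2$.

\emph{Achievability.} Use levels $1,2,3$, with $U_2=X_1=X^{(1)}$ and $U_3=X_2''=X^{(2)}$. Let $U_2$, $U_3$, $X^{(0)}$, $X_2'$, and $X_3$ be independent and uniform. Take $\tY_2=X_3$ and $\tY_3=Z$. At receiver 1 with $\cD=\{2,3\}$, the subtracted term in~\eqref{eq:J} always vanishes. The first term is at least $\lambda$: through $X^{(0)}$ if $\cT=\emptyset$, through $X_3$ if $\cT=\{3\}$, and through $X_2'$ if $2\in\cT$. Receivers 2 and 3, with $\cD=\emptyset$, obtain $\lambda$ through their gates.

\emph{The 3FC expression.} Its 4th and 5th terms show that it is at most
\[
I(X;Y_l,\tY_j|U,X_{1:3})+I(X_i;Y_l|U,X_l,X_j)
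\]
for both assignments $\{i,j\}=\{k,q\}$. If $l=1$, take $i=3$. The two summands are then at most 1 and 0. If $l\ne1$, take $i=1$. The first summand is at most $I(X;Y_2,Y_3|U,X_{1:3})\le2$. Since $X_1$ is independent of $X$ given $(U,X_2,X_3)$, the second is at most $I(X_1;Y_l|U,X,X_2,X_3)\le1$. Hence $R_{\mathrm{3FC}}\le3$.

\emph{NNC-PDF.} Consider $N_2(\emptyset,\{1\})$. Its first term is at most
\[
I(X;\bar U,X_{1:3},Z,B_1,B_2|\bar V)\le I(X;\bar U|\bar V)+2.
\]
Its second term is at most $H(B_1|X)\le1$. Given $(\bar V,X_{1:3})$, the output $Y_1$ is independent of $(X,\bar U)$, and each of $Y_2,Y_3$ carries at most one bit about $(X,\bar U)$. So~\eqref{eq:pi} gives $\sum_k\pi_k\ge I(X;\bar U|\bar V)-2$. Hence $R_{\mathrm{NP}}\le5$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:RL}}\label{app:RL}

By time sharing, it suffices to achieve $\mathsf R$ in one mode with powers arbitrarily close to $p$ and $\mathsf P_l$. Any excess power is absorbed by a vanishing fraction of idle time.

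\emph{Encoding.} Fix a delay $\Delta$ and use blocks of length $n$. For each block $j$, generate independent codebooks $s_j(\cdot)$ and $t_j(\cdot)$ of rate $R$, with i.i.d.\ entries $\mathcal{CN}(0,p)$ and $\mathcal{CN}(0,q)$. The transmitter sends $s_j(m_j)$. The leader $k$ decodes $m_j$ at the end of block $j+\Delta$, and adds $t_{j+\Delta+1}(m_j)$ to its input in the next block. The other receivers decode $m_j$ at the end of block $j+\Delta+1$. The last $\Delta+1$ blocks carry dummy messages, at a negligible loss of rate.

At the end of block $j$, receiver $l$ can therefore form
\[
r_l(j)=y_l(j)-H_{lk}t_j,
\]
with $t_j=0$ for $j\le\Delta+1$. Write $G_l(\zeta)=\sum_{d\ge1}G_{l,d}\zeta^d$. In block $j$, receiver $l$ forwards $\sum_{d\ge1}G_{l,d}\,r_l(j-d)$, coordinate by coordinate.

Until the first error, the system agrees with the one in which all subtractions are correct, so we analyze the latter. There,
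\[
\mat r=\mat h s+\mat H\mat G\mat r+\mat z,\qquad\text{that is,}\qquad\mat r=\mat F(\mat hs+\mat z).
\]
Averaged over the codebooks, the $n$ coordinates are i.i.d.\ copies of this Gaussian system, started from rest. In its stationary version, $r_l$ has spectrum $\Phi_l$, so receiver $l$ uses power $\mathsf P_l$.

Starting from rest is equivalent to revealing all inputs and noises before block 1. This cannot increase the powers. It also cannot decrease the mutual informations below, because the revealed variables are independent of the codeword being decoded. By the law of large numbers, the power limits hold with probability tending to one. A node that would exceed its limit falls silent.

\emph{Decoding.} To decode $m_j$, receiver $l$ uses the earlier codewords $s_{<j}$, the blocks $r_l(i)$ for $i\le j+\Delta$, and, if $l\ne k$, the block $y_l(j+\Delta+1)$. Wrong codewords are independent of these observations. Since $s_j$ and $t_{j+\Delta+1}$ are independent, decoding succeeds if $R$ is less than
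\begin{equation}\label{eq:two}
I\big(s_j;(r_l(i))_{i\le j+\Delta}\,\big|\,s_{<j}\big)+I\big(t_{j+\Delta+1};y_l(j+\Delta+1)\,\big|\,(r_l(i))_{i\le j+\Delta}\big).
\end{equation}
For $l=k$ the second term is zero.

We use the Kolmogorov--Szeg\H{o} formula: a stationary Gaussian process with spectrum $\Phi$ has one-step prediction error $2^{\langle\log\Phi\rangle}$. Thus the second term of~\eqref{eq:two} equals $\CC(q|H_{lk}|^2/A_l)$.

For the first term we use the decision-feedback identity of~\cite{CDEF}. The error $s-\E[s|r_l]$, where the whole process $r_l$ is observed, is independent of $r_l$ and has spectrum $p\|\mat F_l\|^2/\Phi_l$. Its prediction error is $pB_l/A_l$. So the first term tends to $\log(A_l/B_l)$ as $\Delta\to\infty$. The sum of the two terms is the one in~\eqref{eq:mode}.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

\subsection{Upper bound}

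Fix any input distribution in the cutset bound~\cite[Th.~18.1]{EK}. The cut around the transmitter gives at most $\CC(\Sigma)$. Let $\rho_k=\E|\sum_lH_{kl}X_l|^2$. The cut around receiver $k$ gives at most $\CC((\sqrt{S_k}+\sqrt{\rho_k})^2)$. Since $\sum_k\rho_k\le K\nH^2$, one of the $m$ weakest receivers has $\rho_k\le K\nH^2/m$. Hence the cutset bound is at most $\CC(\Gamma)$.

\subsection{Three lemmas}

Let $g=1/(2\nH)$. Call a filter \emph{small} if $|G_l(\zeta)|\le g$ for all $l$ and all $|\zeta|\le1$. Define its \emph{gain at $k$} as
\[
2^{\langle\log(|\mat F_k\mat h|^2/\|\mat F_k\|^2)\rangle}.
\]
For a small filter, $\mat F_l=\mat e_l+\mat F_l\mat H\mat G$, and the last term has no constant coefficient. Therefore $\langle\|\mat F_l\|^2\rangle\le1+\langle\|\mat F_l\|^2\rangle/4$, that is,
\begin{equation}\label{eq:43}
\langle\|\mat F_l\|^2\rangle\le4/3.
\end{equation}

\begin{lemma}\label{lem:rot}
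Suppose that $\nH^2\ge2$, $p\le1$, and $p\Sigma\le\nH^2$. If for each $k$ there is a small filter with gain at least $\xi$ at $k$, then $C\ge\CC(\min\{p\xi,3Kc/8\})$.
\end{lemma}
\begin{IEEEproof}
Let each receiver lead for a fraction $1/K$ of the time, with $q=K/2$. By~\eqref{eq:43}, the forwarding power is at most $g^2\cdot\frac43(1+p\Sigma)\le\frac12$. So the power constraints hold.

For $l\ne k$, we have $A_l\ge B_l$ and $B_l\le4/3$, so the term in~\eqref{eq:mode} is at least $\CC(3Kc/8)$. For $l=k$, the term equals $\langle\CC(p|\mat F_k\mat h|^2/\|\mat F_k\|^2)\rangle$. This is at least $\CC(p\xi)$, because $u\mapsto\CC(2^u)$ is convex.
\end{IEEEproof}

The first filter cancels all echoes at the leader exactly.

\begin{lemma}\label{lem:one}
For each $k$, there is a small filter with gain at least $(K-1)S_K/(16\mu+4)$ at $k$.
\end{lemma}
\begin{IEEEproof}
We look for a row vector $\mat a$ with $a_k=0$ and
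\[
a_l=g\big(\sqrt c-|(\mat a\mat H)_l|\big)_+\,\bar h_l/|h_l|\qquad(l\ne k).
\]
The right-hand side is a contraction of $\mat a$ with constant $g\nH=1/2$, so a solution exists. Set
\[
G_l(\zeta)=\frac{\zeta a_l}{H_{kl}+\zeta(\mat a\mat H)_l}\quad\text{if }a_l\ne0,\qquad G_l=0\quad\text{otherwise}.
\]
When $a_l\neq0$, the denominator has modulus at least $|a_l|/g$ on the closed disc. So this is a small filter. By construction $(\mat e_k+\zeta\mat a)\mat H\mat G=\zeta\mat a$, which means that $\mat F_k=\mat e_k+\zeta\mat a$.

We have $\|\mat a\|^2\le g^2(K-1)c=1/(4\mu)$, and hence $\|\mat a\mat H\|\le\sqrt{(K-1)c}/2$. By the Cauchy--Schwarz inequality,
\[
\sum_l|a_l|\ge g\big((K-1)\sqrt c-\sqrt{K-1}\,\|\mat a\mat H\|\big)\ge\sqrt{\frac{K-1}{16\mu}}.
\]
Thus $|\mat a\mat h|^2\ge(K-1)S_K/(16\mu)$. On the unit circle, $\|\mat F_k\|^2\le1+1/(4\mu)$. Jensen's formula gives $\langle\log|h_k+\zeta\mat a\mat h|\rangle\ge\log|\mat a\mat h|$, and the claim follows.
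\end{IEEEproof}

If a few receivers hold most of $\Sigma$, one hop does not suffice. The second filter spreads their signals over the network before focusing them.

\begin{lemma}\label{lem:two}
For each $k$, there is a small filter with gain at least $2^{-27}\mu^{-4}\Sigma$ at $k$.
\end{lemma}
\begin{IEEEproof}
For $d=0,1,2$, let $\alpha_d$ be the maximum of $|\mat e_k(\mat H\mat\Lambda/\nH)^d\mat h|$ over diagonal matrices $\mat\Lambda$ with $\|\mat\Lambda\|\le1$. In particular, $\alpha_0=|h_k|$ and $\alpha_1=\sum_m|H_{km}||h_m|/\nH$.

\emph{Step 1: one of the $\alpha_d$ is large.} We show that
\begin{equation}\label{eq:alpha}
\sqrt\Sigma\le\alpha_0+4\sqrt2\,\mu^{3/2}\alpha_1+3\sqrt2\,\mu\,\alpha_2.
\end{equation}
If $K=2$, then $\sqrt\Sigma\le\alpha_0+\sqrt\mu\,\alpha_1$, which suffices. Let $K\ge3$ and $n_0=\lfloor(K-1)/2\rfloor\ge(K-1)/3$. Among the receivers other than $k$, let $\mathcal B$ consist of the $n_0$ weakest and $\mathcal A$ of the rest. Put $\eta=\max_{l\in\mathcal B}|h_l|$. Since $|\mathcal A|\ge(K-1)/2$, we have $\alpha_1\ge\eta\sqrt{K-1}/(2\sqrt\mu)$. Hence
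\begin{equation}\label{eq:B}
\|\mat h_{\mathcal B}\|\le\eta\sqrt{n_0}\le\sqrt{2\mu}\,\alpha_1.
\end{equation}

Take $\Lambda_k=0$, $\Lambda_m=\phi_m$ on $\mathcal A$, and $\Lambda_l=\theta\psi_l$ on $\mathcal B$, where $\phi_m,\psi_l,\theta$ have modulus one. Then $\mat e_k(\mat H\mat\Lambda)^2\mat h$ is a polynomial in $\theta$ whose linear coefficient is
\[
\sum_{l\in\mathcal B}\psi_l\sum_{m\in\mathcal A}M_{lm}\phi_m,\qquad M_{lm}=H_{kl}H_{lm}h_m+H_{km}H_{ml}h_l.
\]
For some $\theta$, the polynomial is at least as large in modulus as this coefficient. Choosing the $\psi_l$ to align the terms gives
\[
\alpha_2\nH^2\ge\sum_{l\in\mathcal B}\Big|\sum_{m\in\mathcal A}M_{lm}\phi_m\Big|.
\]
Now average over independent uniform phases $\phi_m$. The $l$th inner sum has second moment $\|M_l\|^2=\sum_m|M_{lm}|^2$ and fourth moment at most $2\|M_l\|^4$. By H\"older's inequality, its mean modulus is at least $\|M_l\|/\sqrt2$. The triangle and Cauchy--Schwarz inequalities give
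\[
\sum_{l\in\mathcal B}\|M_l\|\ge n_0c\|\mat h_{\mathcal A}\|-\eta\sqrt{n_0}\Big(\sum_{m,l}|H_{km}|^2|H_{ml}|^2\Big)^{1/2}
\ge n_0c\|\mat h_{\mathcal A}\|-\eta\sqrt{n_0}\,\nH^2.
\]
Therefore $\|\mat h_{\mathcal A}\|\le3\mu(\sqrt2\,\alpha_2+\eta\sqrt{n_0})$. With~\eqref{eq:B} and $\mu\ge1$, this proves~\eqref{eq:alpha}.

Let $\beta=\max_{d\le2}14^{-d}\alpha_d$. Since $1+56\sqrt2+588\sqrt2<912$, \eqref{eq:alpha} gives
\begin{equation}\label{eq:beta}
\beta^2\ge\Sigma/(912^2\mu^3).
\end{equation}

\emph{Step 2: the other echoes cost a bounded amount.} Take a matrix $\mat\Lambda$ that attains $\beta$, and let $\mat G(\zeta)=g\zeta\mat\Lambda$. Then
\[
f(\zeta)\triangleq\mat F_k(\zeta)\mat h=\sum_{d\ge0}(\zeta/2)^d\,\mat e_k(\mat H\mat\Lambda/\nH)^d\mat h.
\]
By Parseval's identity, the mean of $|f|^2$ on the circle $|\zeta|=1/7$ is at least $\beta^2$.

On the unit circle, let $u=\ln(\Sigma\|\mat F_k\|^2/|f|^2)$, which is nonnegative by the Cauchy--Schwarz inequality. The gain at $k$ equals $\Sigma e^{-\langle u\rangle}$. For $|\zeta|=1/7$, the Poisson kernel $P_\zeta$ is at least $(1-\frac17)/(1+\frac17)=\frac34$. Subharmonicity of $\ln|f|$ and concavity of the logarithm give
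\[
\ln|f(\zeta)|^2\le\langle P_\zeta\ln(\Sigma\|\mat F_k\|^2)\rangle-\langle P_\zeta u\rangle
\le\ln\big(\Sigma\langle P_\zeta\|\mat F_k\|^2\rangle\big)-\tfrac34\langle u\rangle.
\]
Exponentiate and average over $|\zeta|=1/7$. The kernel averages to 1, so~\eqref{eq:43} yields $\beta^2\le\frac43\Sigma e^{-3\langle u\rangle/4}$. By~\eqref{eq:beta},
\[
e^{-\langle u\rangle}\ge\Big(\frac3{4\cdot912^2\mu^3}\Big)^{4/3}\ge2^{-27}\mu^{-4}.
\]
\end{IEEEproof}

\subsection{Lower bounds}

We use repeatedly that $\CC(\Gamma)-\CC(\Gamma/a)\le\log a$ for $a\ge1$, and that $Kc\ge\nH^2/\mu$.

\emph{The gap $5+\log(\mu\nu)$.} Taking $m=K$ in~\eqref{eq:Gamma} gives $\Gamma\le\min\{KS_1,(\sqrt{S_1}+\nH)^2\}$. If $K\le32$, or $\nH^2\le21S_1$, or $\nH^2<2$, then $1+\Gamma\le32(1+S_1)$. In these cases the rate $\CC(S_K)$ without cooperation suffices.

Otherwise, put $\gamma=\min\{KS_1,\nH^2\}$. Then $\Gamma\le(1+21^{-1/2})^2\gamma\le1.5\gamma$. Apply Lemmas~\ref{lem:rot} and~\ref{lem:one} with $p=\gamma/(KS_1)$. We obtain
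\[
p\xi\ge\frac{K-1}K\cdot\frac{\gamma}{20\mu\nu}\ge\frac{\Gamma}{32\mu\nu},\qquad\frac{3Kc}8\ge\frac\Gamma{4\mu}.
\]

\emph{The gap $30+4\log\mu$.} Call receiver $k$ \emph{weak} if $S_k<\Gamma/4$, and let $m$ be the number of weak receivers. If $m=0$, no cooperation is needed. If $m\ge1$, then~\eqref{eq:Gamma} gives
\begin{equation}\label{eq:m}
\Gamma\le4K\nH^2/m.
\end{equation}

Suppose that $m\le K/2$. Use two-level DF~\cite{XK,KGG} with Gaussian codebooks, in which the weak receivers stay silent. For each weak $k$, let $t_k$ be an independent unit-power codeword of the previous message. Each other receiver $l$ sends
\[
\frac1{\sqrt m}\sum_{k\text{ weak}}\frac{\bar H_{kl}}{|H_{kl}|}\,t_k.
\]
These receivers know the $t_k$ and subtract them, so they can decode at any rate below $\CC(\Gamma/4)$. A weak receiver $k$ obtains from $t_k$ alone a power of at least $(K/2)^2c/m$. By~\eqref{eq:m}, this is at least $\Gamma/(16\mu)$. Hence $C\ge\CC(\Gamma/(16\mu))$.

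Suppose that $m>K/2$. Then~\eqref{eq:m} gives $\Gamma\le8\nH^2$. If $\nH^2<2$, then $\CC(\Gamma)<5$ and there is nothing to prove. Otherwise take $p=\min\{1,\nH^2/\Sigma\}$, so that $p\Sigma\ge\Gamma/8$. Since also $3Kc/8\ge3\Gamma/(64\mu)$, Lemmas~\ref{lem:rot} and~\ref{lem:two} give $C\ge\CC(2^{-30}\mu^{-4}\Gamma)$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:sep}}\label{app:sep}

The main step bounds what separate descriptions can reveal about one Gaussian-channel input, with no assumption on its distribution. A related bound on Fisher information appears in~\cite{BO}, and Gaussian concentration was brought to relay converses in~\cite{WO}.

\begin{lemma}\label{lem:ceo}
Let $\E|X|^2\le1$ and $Y_l=h_lX+Z_l$, where $|h_l|^2=S$ and the $Z_l$ are i.i.d.\ $\mathcal{CN}(0,1)$, independent of $(X,W)$. Draw the $\tY_l$ independently from kernels $p(\tilde y_l|y_l,w)$. If $\sum_lI(Y_l;\tY_l|X,W)\le r$ bits, then
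\[
I(X;(\tY_l)_l|W)\le\CC(2S(1+r))+8.
\]
\end{lemma}
\begin{IEEEproof}
We work in nats, in which the hypothesis still holds with the same number $r$. Fix $l$ and $W=w$. Let $P_x$ be the law of $\tY_l$ given $X=x$, and let $\iota(x)=I(Y_l;\tY_l|X=x,W=w)$.

Fix $x,x'$ and put $a^2=2S|x-x'|^2$. Under $X=x$, the likelihood ratio of $Y_l$ for $x'$ against $x$ is $\mathsf L(N)=e^{aN-a^2/2}$, where $N$ is a real standard normal function of $Z_l$. Hence
\[
t\triangleq\frac{dP_{x'}}{dP_x}(\tY_l)=\E[\mathsf L(N)|\tY_l].
\]
Let $\varrho$ be the relative entropy of the conditional law of $N$ given $\tY_l$ with respect to the standard normal law. Then $\E\varrho\le\iota(x)$.

For each value of $\tY_l$, Talagrand's inequality~\cite{Tal} provides a standard normal $N_0$ and a variable $N_1$ with that conditional law, such that $\E(N_0-N_1)^2\le2\varrho$. We have $\E\mathsf L(N_0)=1$ and $\E\mathsf L(N_0)^2=e^{a^2}$. Jensen's inequality with weight $\mathsf L(N_0)$, followed by the Cauchy--Schwarz inequality, gives
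\[
t=\E\big[\mathsf L(N_0)e^{a(N_1-N_0)}\big]\ge\exp\big(-ae^{a^2/2}\sqrt{2\varrho}\big).
\]
So on $\{t<1\}$, we have $(t-1)\ln t\le(\ln t)^2\le2a^2e^{a^2}\varrho$. The contribution of $\{t>1\}$ to $\E[(t-1)\ln t]$ has the same form with $x$ and $x'$ exchanged. Thus
\begin{equation}\label{eq:jeff}
D(P_x\|P_{x'})+D(P_{x'}\|P_x)=\E[(t-1)\ln t]\le2a^2e^{a^2}\big(\iota(x)+\iota(x')\big).
\end{equation}

Put $v=1/(1+r)$. Tile the complex plane with squares of side $\epsilon$, where $4S\epsilon^2=v$, and let $Q$ be the square containing $X$. Within one square, $a^2\le v$. Let $X'$ be a conditionally independent copy of $X$ given $(W,Q)$. Convexity of relative entropy and~\eqref{eq:jeff} give
\[
I(X;\tY_l|W,Q)\le\E D(P_X\|P_{X'})\le2ve^v\,I(Y_l;\tY_l|X,W).
\]
The descriptions are independent given $(X,W)$. Summing over $l$ therefore gives
\[
I(X;(\tY_l)_l|W,Q)\le2rve^v=2(1-v)e^v\le2.
\]
A uniform point of $Q$ has second moment at most $(1+\sqrt2\epsilon)^2\le2+4\epsilon^2$. The Gaussian maximum-entropy bound gives
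\[
H(Q)\le\ln\big(\pi e(2/\epsilon^2+4)\big)=\ln\big(4\pi e(1+2S(1+r))\big).
\]
Add the last two bounds and use $\log(4\pi e^3)<8$.
\end{IEEEproof}

In both applications below, $W$ includes $X_{1:K}$. The cooperation signals can then be subtracted from~\eqref{eq:gauss}, so the lemma applies. Note also that $I(X,X_{1:K};Y_d)\le r_0$ for every $d$. We may assume that the rate under consideration is positive.

\emph{NNC-PDF.} This case includes NNC and DDF~\cite[Rem.~2]{LC}. Fix $d$, and let $\cT=[1:K]\setminus\{d\}$, $W_0=(\bar V,X_{1:K})$, and $W=(W_0,\bar U)$.

Given $W_0$, all outputs $Y_k$ are statistically equivalent observations of $X$. We may thus replace $Y_k$ by $Y_d$ in~\eqref{eq:pi}, which gives $\sum_k\pi_k\ge I(\bar U;X|W_0,Y_d)$. Hence
\begin{equation}\label{eq:first}
N_d(\emptyset,\emptyset)\le I(X;Y_d|W_0)+I(X;\tY_{\cT}|W,Y_d)\le\CC(S)+I(X;\tY_{\cT}|W).
\end{equation}
The last step uses that $Y_d$ and $\tY_{\cT}$ are independent given $(X,W)$.

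Next consider $N_d(\cT,\cT)$. The variable $\tY_d$ can be dropped from~\eqref{eq:NP}, since it is a randomized function of $(X_d,\bar U_d,\bar V_d,Y_d)$. The first term is then
\[
I(X,\bar V_{\cT};Y_d|\bar V_d,X_d)+I(X,\bar V_{\cT};\bar U_d|\bar V_d,X_d,Y_d),
\]
and its second summand is at most $\pi_d$. By the chain rule, the remaining positive terms sum to at most $I(X,W;Y_d)\le r_0$. By independence of the noises, the compression loss equals $\sum_{l\in\cT}I(Y_l;\tY_l|X,W)$. As $N_d(\cT,\cT)>0$, this sum is at most $r_0$. Lemma~\ref{lem:ceo} and~\eqref{eq:first} now give~\eqref{eq:sep}.

\emph{The expression~\eqref{eq:KFC}.} Let $k$ be a receiver of lowest level, so that $\cD^-=\emptyset$, and let $W=(W_k,X_{1:K})$. Given $W_k$, the inputs $X_{1:K}$ are independent of $V_1$. Therefore
\[
J_k(\cD,\emptyset)\le I(X;Y_k,\tY_{\cD}|W)\le\CC(S)+I(X;\tY_{\cD}|W).
\]
Conditioning on the remaining inputs can only decrease the compression loss in~\eqref{eq:J}. Hence
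\[
J_k(\cD,\cD)\le r_0-\sum_{l\in\cD}I(Y_l;\tY_l|X,W).
\]
Lemma~\ref{lem:ceo} again gives~\eqref{eq:sep}.\hfill$\blacksquare$

\end{document}
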